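# A SHARP PREVALENCE RESULT IN MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Baire-generic continuous minimax problem $\max\{f_1,\dots,f_n\}\to\min$, only one function is active at the solution. We determine when this holds for almost every problem, in the sense of prevalence. Let $n\ge2$, and let the domain be a cube, or any compact metric space of finite Assouad dimension and positive lower dimension. Let the data have modulus of continuity $\exp(-\psi(\log 1/t))$, where $\psi$ is a concave homeomorphism of $[0,\infty)$ with $\psi'\le\alpha<1$. Then a single active function is prevalent if and only if $\int_0^\infty(\psi')^3=\infty$. If the integral converges, every nonempty active set occurs for a non-negligible set of problems. For merely continuous data on a compact metric space, a single active function is prevalent exactly when the space is countable.

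*2020 Mathematics Subject Classification.* 49J35, 28C20, 60G55.

*Key words and phrases.* Minimax problem, modulus of continuity, Poisson cascade, prevalence, shy set.

## 1. Introduction

Let $(X,\rho)$ be a nonempty compact metric space and let $n\ge 2$. A continuous map $f:X\to\mathbb R^n$ defines the problem
$$\max\{f_1(x),\dots,f_n(x)\}\to\min,\quad x\in X.$$
An index $i$ is *active* at $x$ if $f_i(x)=\max_jf_j(x)$. Zaslavski [15] proved, for every complete metric space, that a generic problem has a unique solution with a unique active index. We ask whether this is also true of *almost every* problem. In other words, is there one random perturbation which breaks the ties in all problems of a given regularity?

We recall the relevant notion [6, 8]. A Borel subset $S$ of a Banach space $E$ is *shy* if some compactly supported Borel probability measure $\mu$ on $E$ satisfies $\mu(S-f)=0$ for all $f\in E$. Its complement is then *prevalent*. Countable unions of shy sets are shy, also in nonseparable spaces [8].

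Under assumptions (A1) and (A2) below on the domain and on the modulus of continuity $\omega$, we show that the answer in $C^\omega(X,\mathbb R^n)$ is positive exactly when
$$\int_0^1\Big(\frac{t\,\omega'(t)}{\omega(t)}\Big)^3\,\frac{dt}{t}=\infty. \tag{1.1}$$
So on a cube it is positive for every Hölder exponent in $(0,1)$. For $\omega(t)=\exp(-(\log 1/t)^\beta)$ with $0<\beta<1$, it is positive if and only if $\beta\ge2/3$. In the space of all continuous maps, which is the setting of [15], it is negative for every uncountable compact $X$.

Notions of "most" minimization problems are surveyed in [9]. Morris [12] proved a prevalent uniqueness theorem in ergodic optimization, and Lemma 2.1 uses the same argument. Generic properties in $C[0,1]$ which are neither prevalent nor shy were found by Balka, Darji and Elekes [2]; see also [14]. We know of no earlier threshold such as (1.1) for minimax problems.

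Several of our tools come from other subjects. Section 3 combines truncated exponential variables, used by Bartal [3] for random partitions, with an isolation argument related to that of Beier and Vöcking [4]. Playing a lower bound on fluctuations against a deterministic upper bound is in the spirit of Aizenman and Wehr [1]. Section 4 uses Ruelle's cascades [13] (see also [5]), with moving profiles as in max-stable processes [7], and McLeish's martingale decomposition [11].

## 2. Spaces of minimax problems

Finite-dimensional spaces carry the maximum norm $|\cdot|$. We use the following assumptions.

(A1) $\operatorname{diam}X\le1$, and there are $d_1,d_2,C>0$ with the following property. For $0<r\le R\le1$, the largest cardinality of an $r$-separated subset of any closed ball of radius $R$ lies between $C^{-1}(R/r)^{d_1}$ and $C(R/r)^{d_2}$.

(A2) $\omega(0)=0$ and $\omega(t)=\exp(-\psi(\log 1/t))$ for $0<t\le1$. Here $\psi$ is a concave homeomorphism of $[0,\infty)$, and $\psi(s)\le\alpha s$ for some $\alpha<1$.

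Under (A2), $\omega(t)/t$ is nonincreasing, so $\omega\circ\rho$ is a metric. The space $C^\omega(X,\mathbb R^n)$ consists of the maps which are Lipschitz for this metric. Its norm is the larger of the supremum norm and the Lipschitz constant. The integral in (1.1) equals $\int_0^\infty(\psi')^3$.

Put $\operatorname{val}(f)=\min_X\max_if_i$, and let $\mathcal N$ be the set of problems with more than one solution. For nonempty $I\subset\{1,\dots,n\}$, let $\mathcal T_I$ be the set of problems having a solution whose active set is exactly $I$. By compactness, these sets are $F_\sigma$ in the uniform topology. Put
$$\mathcal A_I=\mathcal T_I\setminus\mathcal N,\qquad \mathcal A=\mathcal A_{\{1\}}\cup\dots\cup\mathcal A_{\{n\}}.$$

**Lemma 2.1.** *The set $\mathcal N$ is shy in $C(X,\mathbb R^n)$ and, under (A1) and (A2), in $C^\omega(X,\mathbb R^n)$.*

*Proof.* Let $w=\rho(\cdot,z)$ for some $z\in X$. The function $t\mapsto\min_X(\max_if_i+tw)$ is concave. Where it is differentiable, $w$ equals its derivative at every minimizer. Hence the $F_\sigma$ set of problems for which $w$ is nonconstant on the solution set meets each line of direction $(w,\dots,w)$ in a countable set, and so it is shy. Now let $z$ range over a countable dense set. □

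**Lemma 2.2.** *Let $Y$ be a nonempty closed subset of a compact metric space, and let $f:Y\to\mathbb R^n$ be $R$-Lipschitz. Then $f$ has a $(2R+1)$-Lipschitz extension $\tilde f$ such that $\operatorname{val}(\tilde f+g)=\min_Y\max_i(f_i+g_i)$ for every $1$-Lipschitz $g$.*

*Proof.* Take McShane's $R$-Lipschitz extension of each component and add $(R+1)\operatorname{dist}(\cdot,Y)$. No component of $\tilde f+g$ increases when a point is replaced by a nearest point of $Y$. □

Throughout the paper $a_k=8^{-k}$. Under (A2) we put $t_k=\omega^{-1}(a_k)$ and $N_k=\log(t_{k-1}/t_k)$.

**Lemma 2.3.** *Assume (A2). Then $N_k$ is nondecreasing, $N_k\ge\alpha^{-1}\log8$, and (1.1) holds if and only if $\sum N_k^{-2}=\infty$. Moreover,*
$$\sum_{k\ge1}a_k\min\{1,t/t_k\}\le C\omega(t),\qquad 0<t\le1.\tag{2.1}$$

*Proof.* With $s_k=\psi^{-1}(k\log8)$ we have $N_k=s_k-s_{k-1}$. The first two claims follow from concavity and $\psi'\le\alpha$. For $k\ge2$, the derivative $\psi'$ has integral $\log 8$ over $(s_{k-1},s_k)$, and there it lies between $\log8/N_{k+1}$ and $\log8/N_{k-1}$. This proves the equivalence.

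The sequence $a_k/t_k$ grows at least geometrically. So for $t_l<t\le t_{l-1}$ the sum in (2.1) is at most $Cta_{l-1}/t_{l-1}+2a_l\le C'\omega(t)$. □

## 3. A prevalence result

For $i\ne j$, let $\mathcal E_{ij}$ be the closed set of problems having a solution $x$ with $f_i(x)=f_j(x)$.

**Theorem 3.1.** *If (A1), (A2) and (1.1) hold, then $\mathcal E_{ij}$ is shy in $C^\omega(X,\mathbb R^n)$.*

*Proof. Step 1: the perturbation.* Choose a nonincreasing sequence $\epsilon_k\in(0,1]$ with $\epsilon_k\to0$ and
$$\sum_k\epsilon_k^2N_{k+1}^{-2}=\infty.\tag{3.1}$$
Let $Z_k$ be a maximal $t_k$-separated subset of $X$. By (A1) there is $\lambda\ge1$ such that, for all $k\ge0$, every ball of radius $4t_k$ contains at most $e^{\lambda N_{k+1}}$ points of $Z_{k+1}$. In this section put
$$b_k=\epsilon_ka_k,\qquad B_k=4\lambda N_{k+1}\ge8,\qquad T_k=b_k/B_k.$$
Let $U_{k,z}$ ($k\ge1$, $z\in Z_k$) be independent, with density proportional to $e^{u/T_k}$ on $[0,b_k]$. Define
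$$\chi_{k,z}(x)=b_k\big(\rho(x,z)/t_k-1\big)_+,\qquad g_k=\min_{z\in Z_k}(U_{k,z}+\chi_{k,z}),\qquad g=\sum_kg_k.$$
Then $0\le g_k\le b_k$, and $g_k$ is $b_k/t_k$-Lipschitz. We say that $z$ *serves* $x$ if it attains the minimum defining $g_k(x)$. In that case $\rho(x,z)\le2t_k$.

By (2.1), $\sum_{k\ge K}g_k$ has $C^\omega$ norm at most $C\epsilon_K$. Since $t/\omega(t)\to0$ as $t\to0$, each $g_k\in C^\omega$ depends continuously on $(U_{k,z})_z$. Thus the law of $g$ has compact support in $C^\omega$.

Put $H_k(u)=P(U_{k,z}\le u)+(e^{B_k}-1)^{-1}$. This equals $e^{\bar u/T_k}/(e^{B_k}-1)$, where $\bar u$ is the point of $[0,b_k]$ nearest to $u$. Hence, for all $u,\sigma$ and $\delta>0$,
$$P(U_{k,z}\le u+b_k/4)\le e^{B_k/4}H_k(u),\tag{3.2}$$
$$P(U_{k,z}\le u,\ |U_{k,z}-\sigma|\le\delta T_k)\le2\delta H_k(u).\tag{3.3}$$
Given numbers $(w_z)_{z\in Z_k}$, define the *thresholds* $\tau_z=\min_{y\ne z}(U_{k,y}+w_y)-w_z$. The variable $\tau_z$ is independent of $U_{k,z}$, and almost surely exactly one $z$ has $U_{k,z}\le\tau_z$. Therefore
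$$\sum_{z\in Y}EH_k(\tau_z)\le1+\frac{\#Y}{e^{B_k}-1}\qquad\text{for every }Y\subset Z_k.\tag{3.4}$$

*Step 2: there are few candidates for the minimum.* Fix a continuous $\Psi:X\to\mathbb R$ and put
$$\Psi_k=\Psi+\sum_{l<k}g_l,\qquad A_k=\{\Psi_k\le\min\Psi_k+2b_k\},$$
$$Y_k=\{z\in Z_k:\operatorname{dist}(z,A_k)\le2t_k\}.$$
These objects depend only on the levels below $k$. Since $b_{k+1}\le b_k/8$, the set $A_k$ contains $A_{k+1}$ and all minimizers of $\Psi+g$. We claim that
$$E\,\#Y_k\le e^{B_k}-1.\tag{3.5}$$

For $k=1$ this follows from $\#Z_1\le e^{\lambda N_1}$. Assume it for $k$, and take the thresholds of $w_z=\min(\Psi_k+\chi_{k,z})$. If $z$ serves a point of $A_{k+1}$, then $z\in Y_k$ and
$$U_{k,z}+w_z\le\min\Psi_{k+1}+b_k/4=\min_y(U_{k,y}+w_y)+b_k/4.$$
Hence $U_{k,z}\le\tau_z+b_k/4$. Condition on the levels below $k$ and apply (3.2), (3.4) and (3.5). The expected number of such $z$ is at most $2e^{B_k/4}$. Every point of $Y_{k+1}$ is within $4t_k$ of one of them, so
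$$E\,\#Y_{k+1}\le2e^{B_k/2}\le e^{B_{k+1}}-1.$$

*Step 3: ties force fluctuations.* Fix $f\in C^\omega(X,\mathbb R^n)$. Let $e_i$ be the $i$th unit vector and put
$$F=f_j-f_i,\qquad \Psi^c=\max_l(f+ce_i)_l,\qquad V(c)=\min(\Psi^c+g).$$
Let $S$ be the random compact set of those $c$ for which some minimizer $x$ of $\Psi^c+g$ has $F(x)=c$. It lies in a fixed compact interval $J\supset F(X)$. It suffices to prove that the Lebesgue measure $|S|$ vanishes almost surely. Indeed, the law of $(g,\dots,g)+ce_i$, with $c$ independent and uniform on $[0,1]$, then witnesses the shyness of $\mathcal E_{ij}$.

Choose $L$ such that $\rho(x,x')\le4t_k$ implies $|F(x)-F(x')|<\ell_k:=La_k$ for all $k\ge1$. Put
$$\Delta_k(c)=V(c+\ell_k)+V(c-\ell_k)-2V(c),\qquad S_k=S\cap(S+\ell_k)\cap(S-\ell_k).$$
We claim that, for all $c$, all $\delta>0$ and all large $k$,
$$P\big(c\in S_k,\ |\Delta_k(c)|\le2\delta T_k\big)\le4\delta.\tag{3.6}$$

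Write $V(c)=\min_z(U_{k,z}+w_z(c))$, where $w_z(c)=\min(\Psi^c+g-g_k+\chi_{k,z})$ does not depend on level $k$. Let $\tau_z$ be the thresholds of $(w_z(c))_z$, and let $Y_k$ be the set of Step 2 for $\Psi=\Psi^c$.

If $c\in S_k$, there are minimizers $x,x_\pm$ for the parameters $c,c\pm\ell_k$, with $F(x)=c$ and $F(x_\pm)=c\pm\ell_k$. Let $z$ serve $x$. Then $z\in Y_k$, $V(c)=U_{k,z}+w_z(c)$ and $U_{k,z}\le\tau_z$. Since $\rho(x,x_\pm)>4t_k$, the points $x_\pm$ are served by elements other than $z$. Thus $\Delta_k(c)=2(\sigma_z-U_{k,z})$, where
$$\sigma_z=\tfrac12\sum_\pm\min_{y\ne z}\big(U_{k,y}+w_y(c\pm\ell_k)\big)-w_z(c).$$
None of $Y_k,\tau_z,\sigma_z$ depends on $U_{k,z}$. So (3.3), (3.4) and (3.5) give (3.6).

*Step 4: the fluctuations are square summable.* Suppose that $E|S|>0$. By continuity of translations in $L^1$ and dominated convergence, $E|S_k|\to E|S|$. Fix $\delta$ with $4\delta|J|<E|S|$. Integrating (3.6) over $J$, we find $c_0>0$ such that
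$$E\int_J\Delta_k^2\ge c_0T_k^2\quad\text{for all large }k.\tag{3.7}$$

The function $V$ is $1$-Lipschitz. Let $u$ equal $V'$ on $J+[-\ell_1,\ell_1]$ and $0$ elsewhere. Plancherel's theorem gives the deterministic bound
$$\sum_k\ell_k^{-2}\int_J\Delta_k^2\le C\int|\hat u(\xi)|^2\sum_k\frac{\sin^4(\ell_k\xi/2)}{(\ell_k\xi)^2}\,d\xi\le C'(|J|+2\ell_1),$$
because $(\ell_k)$ is geometric. With (3.7) this yields $\sum(T_k/a_k)^2<\infty$, contrary to (3.1). □

## 4. Ties which survive a random perturbation

Let $2\le D_1\le D_2\le\cdots$ be integers, and let $\Omega=\prod_k\{1,\dots,D_k\}$. The distance between distinct points of $\Omega$ is $a_k$, where $k$ is the length of their longest common prefix. A finite word is identified with its continuation by ones. Let $\mathcal P$ be the set of $1$-Lipschitz maps $\Omega\to[-1,1]^n$, with the uniform topology. Let $\mathcal T$ be the set of problems on $\Omega$ having a solution at which all $n$ indices are active.

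**Theorem 4.1.** *There is $\delta=\delta(n)>0$ with the following property. If $\sum_k(\log D_k)^{-2}\le\delta$, then for every Borel probability measure $\mu$ on $\mathcal P$ there is a Lipschitz map $f:\Omega\to\mathbb R^n$ such that $\mu\{g:f+g\in\mathcal T\}\ge1/2$.*

We shall construct a random problem which, for each fixed perturbation, is likely to have an approximate tie. We begin with the construction and three lemmas.

Put $m=n-1$. In this section $C,C_1$ denote constants depending only on $n$. For $(h,F)\in\mathbb R\times\mathbb R^m$ let
$$\Lambda(h,F)=\Big(h+F_1,\dots,h+F_m,\ h-\sum_iF_i\Big).$$
The components of $\Lambda(0,F)$ sum to zero, so
$$\max_i\Lambda_i(h,F)\ge h+|F|/m.\tag{4.1}$$
The set $\mathcal T$ is a cone and $\|\Lambda^{-1}\|\le2$. After halving the perturbations, we may therefore assume that $g=\Lambda(\gamma,G)$, where both $g$ and $(\gamma,G)$ belong to $\mathcal P$. We fix such a $g$.

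**Profiles.** We now put
$$B_k=\kappa\log D_k,\qquad T_k=a_k/B_k,\qquad\eta^2=\sum_kB_k^{-2}.$$
The number $\kappa=\kappa(n)$ is chosen below, and the constants do not depend on it. We then take $\delta$ small enough that $\eta\le1$. Note that $B_k\ge1$ and $T_{k+1}\le T_k/8$.

Let $\varphi_k$ be the even function with $\varphi_k(0)=0$ and
$$\varphi_k'(t)=\min\{(1-t)_+^{-2}-1,\ \sqrt{B_k}\},\qquad t\ge0,$$
where $0^{-2}=\infty$. Until the cap $\sqrt{B_k}$ is reached, $\varphi_k=(1-t)^{-1}-1-t$ and $\varphi_k''=2(1+\varphi_k')^{3/2}$. This gives the following properties.

(P1) $\varphi_k\le1/2$ on $[-1/2,1/2]$, and $\varphi_k(t)\ge\sqrt{B_k}\,(|t|-1)_+$ everywhere.

(P2) $|\varphi_k'|\le(2+\varphi_k)^2$.

(P3) For $s\ge1$, the truncation of $\varphi_k'$ to the range $[-s,s]$ is $8s^2$-Lipschitz.

On $\mathbb R^m$ put $\Phi_k(z)=\sum_i\varphi_k(z_i)$ and $\phi_k(y)=T_k\Phi_k(y/a_k)$. Then $\phi_k$ is $m$-Lipschitz and $\nabla\phi_k$ is $8/a_k$-Lipschitz.

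**The cascade.** Fix a depth $K$. Let $\lambda_k$ be the product of the uniform probability on $\{1,\dots,D_k\}$ and the measure $a_k^{-m}dy$ on $\mathbb R^m$. We build a rooted tree of depth $K$. Independently for each vertex of depth $k-1$, its children are the points $(j,y,u)$ of a Poisson process with intensity
$$\lambda_k(dj,dy)\,T_k^{-1}e^{u/T_k}\,du,\qquad u\in\mathbb R.$$
A branch $\pi=(j_k,y_k,u_k)_{k\le K}$ determines a point $x_\pi=(j_1,\dots,j_K)\in\Omega$ and the functions
$$P_k(y)=\sum_{i\le k}\phi_i(y-y_i).$$
The gradient of $P_k$ is $10/a_k$-Lipschitz. The *cost* of $\pi$ at $c\in\mathbb R^m$ is
$$\gamma(x_\pi)+\sum_{k\le K}u_k+P_K(c-G(x_\pi)).\tag{4.2}$$
Let $v(c)$ be the infimum of the costs. The tree does not depend on $g$, although $v$ does.

Fix $c$. For a vertex of depth $k$, let $\xi=(j_i,y_i)_{i\le k}$, and let $\tau$ be the marked tree of its descendants. The infimum of (4.2) over the branches through this vertex has the form $\sum_{i\le k}u_i+M_k(\xi,\tau)$. Let $\nu_k$ be the product of $\lambda_k$ and the law of $\tau$. For $\xi$ of length $k-1$ put
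$$Z(\xi)=\int e^{-M_k((\xi,j,y),\tau)/T_k}\,d\nu_k,\qquad R_\xi=e^{-M_k/T_k}/Z(\xi).$$

**Lemma 4.1.** *We have $0<Z(\xi)<\infty$. Almost surely, only finitely many branches have cost below any given level, and the cheapest branch is unique. Denote its data by $j_k,y_k,u_k,\xi_k,\tau_k$. Conditionally on $\xi_{k-1}$, the following hold.*

(a) *$(j_k,y_k,\tau_k)$ has law $R_{\xi_{k-1}}\nu_k$.*

(b) *$u_k=T_k\log\big(\zeta_kR_{\xi_{k-1}}(j_k,y_k,\tau_k)\big)$, where $\zeta_k$ has a standard Gamma law with shape in $[7/8,1]$.*

(c) *Given also $j_k,y_k,\tau_k,\zeta_k$, the siblings of the $k$th vertex form a Poisson process whose intensity is at most the original one.*

*Proof.* Consider a vertex with data $\xi$ of length $k-1$, whose descendants have their original law. Suppose that $0<Z(\xi)<\infty$. Mark each child with its own subtree and replace $u$ by $s=u+M_k$. By the marking and mapping theorems [10], the result is a Poisson process with product intensity
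$$R_\xi\,d\nu_k\otimes Z(\xi)T_k^{-1}e^{s/T_k}\,ds.$$
So finitely many children have $s$ below any given level. The least $s$ is
$$M_{k-1}=T_k\log(\zeta/Z(\xi)),\tag{4.3}$$
where $\zeta$ is standard exponential. The triple $(j,y,\tau)$ of the best child is independent of $\zeta$ and has law $R_\xi\nu_k$. Given this triple and $\zeta$, the other children form the Poisson process restricted to $s>M_{k-1}$.

If $g=0$, then $M_k=P_k(c)+M_k^0(\tau)$ with $M_K^0=0$. We have $0<\int e^{-\Phi_k}<\infty$ and $E\zeta^{-\theta}<\infty$ for $0\le\theta\le1/8$. Downward induction using (4.3) therefore gives $0<Z<\infty$ at all depths. A general $g$ changes all costs by at most $1+mK$, so the same conclusion holds. Finiteness and uniqueness now follow by induction on the depth.

It remains to follow the cheapest branch. We claim that, given $\xi_{k-1}$, the law of $\tau_{k-1}$ is the original law reweighted by $e^{-M_{k-1}/T_{k-1}}$, where $T_0=\infty$. This is true for $k=1$. If it holds for some $k$, then by (4.3) the weight is proportional to $\zeta^{-\theta}$, with $\theta=T_k/T_{k-1}\le1/8$. Such a weight changes only the law of $\zeta$, which becomes Gamma with shape $1-\theta$. Since $u_k=M_{k-1}-M_k$, this proves (a), (b) and (c). Finally, (a) gives the claim for $k+1$. □

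In the next two lemmas all data refer to the cheapest branch at $c$, whose point in $\Omega$ we call $x^*$. Put
$$z_k=\frac{c-G(x^*)-y_k}{a_k},\qquad q_k=B_k^{-1}\nabla\Phi_k(z_k),\qquad Q=\max_{k\le K}|q_1+\dots+q_k|.$$
Thus $q_1+\dots+q_k=\nabla P_k(c-G(x^*))$. Let $\mathcal G_k$ be the $\sigma$-algebra generated by $\xi_{\min\{k,K\}}$.

**Lemma 4.2.** *$P(|z_k|>2)\le CB_k^{-2}$ and $EQ^n\le C\eta^n$.*

*Proof.* Condition on $\xi_{k-1},j_k,\tau_k$. By Lemma 4.1(a), $y_k$ has density proportional to $e^{-W(y)/T_k}$, where
$$W(y)=\min_\beta\,[S_\beta+\phi_k(c-G(x_\beta)-y)].$$
Here $\beta$ runs over the branches of $\tau_k$, and $S_\beta$ does not depend on $y$. Let $\beta_0$ minimize $S_\beta$, and put $w=(c-G(x_{\beta_0})-y)/a_k$. By (P1),
$$\int e^{-W/T_k}dy\ge C^{-1}a_k^me^{-S_{\beta_0}/T_k}.$$
The points $x_\beta$ share their first $k$ letters, so $|z_k-w|\le1$. Using (P1) again,
$$e^{\Phi_k(z_k)/2}e^{-W/T_k}\le e^{-S_{\beta_0}/T_k}e^{-\Phi_k(z_k)/2}\le e^{-S_{\beta_0}/T_k}e^{-(|w|-2)_+/2}.$$
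It follows that $Ee^{\Phi_k(z_k)/2}\le C$. By (P1), $P(|z_k|>2)\le Ce^{-\sqrt{B_k}/2}$, which gives the first assertion. By (P2), $E|\nabla\Phi_k(z_k)|^{2n}\le C$.

The function $W$ is Lipschitz, and $\nabla W(y_k)=-q_k$ almost surely. Also $e^{-W/T_k}\in W^{1,1}(\mathbb R^m)$, so its gradient has integral zero. Hence
$$E[q_k\mid\mathcal G_{k-1}]=0.\tag{4.4}$$

For $l\ge0$, the variable $z_k$ is within $8^{-l}$ of a $\mathcal G_{k+l}$-measurable one, because $G$ is $1$-Lipschitz. Truncating the coordinates of $\nabla\Phi_k(z_k)$ at $2^l$ changes it by at most $2^{-l}|\nabla\Phi_k(z_k)|^2$. By (P3), the truncated map is $8\cdot4^l$-Lipschitz. Consequently
$$\|q_k-E[q_k\mid\mathcal G_{k+l}]\|_{L^n}\le C2^{-l}/B_k.$$
Put $q_{k,l}=E[q_k\mid\mathcal G_{k+l}]-E[q_k\mid\mathcal G_{k+l-1}]$. By (4.4) and the last bound, $q_k=\sum_{l\ge0}q_{k,l}$ and $\|q_{k,l}\|_{L^n}\le C2^{-l}/B_k$. For fixed $l$, the $q_{k,l}$ are martingale differences. The inequalities of Doob, Burkholder and Minkowski give
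$$\Big\|\max_k\Big|\sum_{i\le k}q_{i,l}\Big|\Big\|_{L^n}\le C\Big(\sum_k\|q_{k,l}\|_{L^n}^2\Big)^{1/2}\le C2^{-l}\eta.$$
Summing over $l$ completes the proof. □

**Lemma 4.3.** *There is $C_1$ such that $P(|u_k|>C_1a_k,\ Q\le1,\ |z_k|\le2)\le CB_k^{-2}$.*

*Proof.* Let $H\in\mathcal G_{k-1}$ be the event that $\gamma(x)+P_{k-1}(c-G(x))$ oscillates by at most $23ma_{k-1}$ over the points $x$ with prefix $(j_1,\dots,j_{k-1})$. If $Q\le1$, then $|\nabla P_{k-1}|\le11$ within distance $a_{k-1}$ of $c-G(x^*)$, so $H$ occurs. Fix $\xi_{k-1}$ for which $H$ occurs, and write $R=R_{\xi_{k-1}}$.

At every vertex of depth $i\ge k$, replace $y_i$ by $y_i'=c-G(j_1,\dots,j_i)-y_i$. These reflections depend only on the letters along the branch, so they preserve $\nu_k$. Since $|\phi_i(c-G(x_\pi)-y_i)-\phi_i(y_i')|\le ma_i$, we obtain
$$M_k=\text{const}+\phi_k(y_k')+M'+O(a_k),\qquad M'=\min\sum_{i>k}(u_i+\phi_i(y_i')).$$
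If $k=K$, then $M'=0$. Otherwise (4.3) shows that, under $\nu_k$ and for each $(j_k,y_k')$, the variable $M'$ is a fixed constant plus $T_{k+1}\log\zeta$, with $\zeta$ standard exponential.

Thus, up to a factor $e^{O(B_k)}$, the density $R$ is the normalization of $e^{-\Phi_k(y_k'/a_k)}\zeta^{-\theta}$, where $0\le\theta\le1/8$. By (P1), $\int R^2d\nu_k\le e^{CB_k}$. Under the law $R\nu_k$, Markov's inequality now gives
$$P(R>e^{(C+1)B_k})\le e^{-B_k}.$$
If $|z_k|\le2$, then $|y_k'|\le3a_k$, and this condition defines a set of $\nu_k$-measure $6^m$. Hence
$$P(R<e^{-B_k},\ |z_k|\le2)\le6^me^{-B_k}.$$
Finally, $P(|\log\zeta_k|>B_k)\le Ce^{-B_k/2}$. The assertion follows from Lemma 4.1(b). □

*Proof of Theorem 4.1.* Put $\kappa=1/(C_1+1)$.

*Step 1: pruning the tree.* Set $y_0=0$. Call a vertex of depth $k$ *moderate* if $|y_k-y_{k-1}|\le24a_k$ and $|u_k|\le C_1a_k$. Call a branch *admissible* if

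- all its vertices are moderate;
- none of them has a moderate sibling with the same letter $j$;
- $|\nabla P_k(y_K)|\le21$ for all $k\le K$.

These conditions involve neither $g$ nor $c$. Two admissible branches which share their first $k$ letters share their first $k$ vertices. So on the finite set $Y=\{x_\pi:\pi\text{ admissible}\}$ we may define
$$F(x_\pi)=y_K,\qquad h(x_\pi)=\sum_{k\le K}u_k+P_K(y_K).$$

Along an admissible branch $|y_K-y_i|\le4a_i$, and so $|u_i|+\phi_i(y_K-y_i)\le Ca_i$. In particular $|F|\le4$ and $|h|\le C$. If two admissible branches share $k$ vertices, their values of $F$ differ by at most $8a_k$. They also have the same $P_k$, and $|\nabla P_k|\le C$ on the segment between those values. Hence their values of $h$ differ by at most $Ca_k$. Thus $(h,F)$ is $C$-Lipschitz on $Y$.

Evaluating (4.2) at $F(x)+G(x)$ gives
$$h(x)+\gamma(x)\ge v(F(x)+G(x)),\qquad x\in Y.\tag{4.5}$$

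*Step 2: the cheapest branch survives.* Let $c$ be uniform on $[-1,1]^m$ and independent of the tree. By Lemmas 4.2 and 4.3, outside an event of probability at most $C\eta^2$ the cheapest branch at $c$ satisfies $Q\le1$, $|z_k|\le2$ and $|u_k|\le C_1a_k$ for all $k$. Then $|y_1|\le3=24a_1$, and $|y_k-y_{k-1}|\le18a_k$ for $k\ge2$. Also $|\nabla P_k(y_K)|\le1+20a_K/a_k\le21$.

By Lemma 4.1(c), the probability that its $k$th vertex has a moderate sibling with the same letter is at most
$$48^me^{C_1B_k}/D_k=48^me^{-B_k}.$$
So with probability at least $1-C\eta^2$ the cheapest branch is admissible, and
$$|F(x^*)+G(x^*)-c|\le2a_K,\qquad|h(x^*)+\gamma(x^*)-v(c)|\le Ca_K.\tag{4.6}$$

*Step 3: no point does better.* All costs are $mK$-Lipschitz functions of $c$, and hence so is $v$. At a point of differentiability, its gradient is that of the cheapest cost, namely $\sum_kq_k$. By Lemma 4.2 and Fubini's theorem,
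$$E\int_J|\nabla v|^n\le C\eta^n,\qquad J=[-5,5]^m.$$
Let $\mathsf M$ be the uncentered Hardy–Littlewood maximal operator over cubes. Since $n>m$, Morrey's inequality gives
$$|v(c')-v(c)|\le C|c'-c|\,\big(\mathsf M(1_J|\nabla v|^n)(c)\big)^{1/n},\qquad c'\in J.$$
By the weak type $(1,1)$ inequality, with probability at least $1-C\eta^n$ we have
$$v(c')+|c'-c|/m\ge v(c)\quad\text{for all }c'\in J.\tag{4.7}$$

Extend $\Lambda(h,F-c)$ from $Y$ to a map $f$ on $\Omega$ by Lemma 2.2, and put $f=0$ if $Y$ is empty. This random map is bounded by $C$, is $C$-Lipschitz, and does not depend on $g$.

Suppose that the events of Steps 2 and 3 occur. By (4.1), (4.5) and (4.7), $\operatorname{val}(f+g)\ge v(c)$. By (4.6), every component of $(f+g)(x^*)$ is within $Ca_K$ of $v(c)$. Therefore $e(f+g)\le Ca_K$, where
$$e(f)=\min_x\max_i|f_i(x)-\operatorname{val}(f)|.$$
If $\delta$ is small enough, depending only on $n$, this happens with probability at least $1/2$.

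*Step 4: passing to the limit.* By Fubini's theorem, for each $K$ some realization $f^K$ satisfies
$$\mu\{g:e(f^K+g)\le Ca_K\}\ge1/2.$$
By the Arzelà–Ascoli theorem, a subsequence of $(f^K)$ converges uniformly to a Lipschitz map $f$. The functional $e$ is $2$-Lipschitz for the supremum norm and vanishes exactly on $\mathcal T$. Hence $\mu\{g:f+g\in\mathcal T\}\ge1/2$. □

## 5. Main results

**Theorem 5.1.** *Let $n\ge2$, and assume (A1) and (A2).*

(i) *If $\int_0^\infty(\psi')^3=\infty$, then a prevalent problem in $C^\omega(X,\mathbb R^n)$ has a unique solution $x$, and the numbers $f_1(x),\dots,f_n(x)$ are pairwise distinct. In particular, $\mathcal A$ is prevalent.*

(ii) *If $\int_0^\infty(\psi')^3<\infty$, then none of the sets $\mathcal A_I$, $\emptyset\ne I\subset\{1,\dots,n\}$, is shy in $C^\omega(X,\mathbb R^n)$. In particular, $\mathcal A$ is neither prevalent nor shy.*

*Proof.* Assertion (i) follows from Lemma 2.1 and Theorem 3.1.

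For (ii), Lemma 2.1 shows that it suffices to prove that $\mathcal T_I$ is not shy. Let $\mu$ be a compactly supported probability measure on $C^\omega(X,\mathbb R^n)$. Since $\mathcal T_I$ is a cone, we may assume that $\mu$ is carried by the unit ball. We only need to construct the components with indices in $I$, because the others can be taken to be very negative constants. This settles the case $\#I=1$ and reduces the other cases to $I=\{1,\dots,n\}$.

By Lemma 2.3, $\sum N_k^{-2}<\infty$. For a large $k_0$ put
$$r_k=t_{k_0+k},\qquad D_k=\lfloor\exp(d_1N_{k_0+k}/2)\rfloor.$$
Then Theorem 4.1 applies. By (A1), every ball of radius $r_{k-1}/4$ contains $D_k$ points which are $3r_k$-separated.

Assign any point of $X$ to the empty word. Inductively, assign such separated points, in the ball about the point of a word of length $k-1$, to its $D_k$ extensions. All descendants of a word of length $k$ then lie within $r_k/2$ of its point. Taking limits gives a map $\iota:\Omega\to X$. If $x,x'$ are at distance $a_k$, then $r_{k+1}\le\rho(\iota x,\iota x')\le r_k$, and so
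$$8^{-k_0-1}a_k\le\omega(\rho(\iota x,\iota x'))\le a_k.$$

Apply Theorem 4.1 to the image of $\mu$ under $g\mapsto g\circ\iota$. Transfer the resulting map to $\iota(\Omega)$, and extend it by Lemma 2.2 for the metric $\omega\circ\rho$. This gives $f\in C^\omega(X,\mathbb R^n)$ with $\mu(\mathcal T_I-f)\ge1/2$. □

**Theorem 5.2.** *Let $X$ be any nonempty compact metric space and let $n\ge2$. If $X$ is countable, then $\mathcal A$ is prevalent in $C(X,\mathbb R^n)$. If $X$ is uncountable, then no $\mathcal A_I$ is shy in $C(X,\mathbb R^n)$.*

*Proof.* If $f+ce_i\in\mathcal E_{ij}$, then $c\in(f_j-f_i)(X)$. So for countable $X$ each $\mathcal E_{ij}$ is shy, and Lemma 2.1 gives the first assertion.

Let $X$ be uncountable. As before, we may assume that $I=\{1,\dots,n\}$ and that the compact support of $\mu$ lies in the unit ball. By equicontinuity, the metric
$$\rho_1(x,x')=\rho(x,x')+\sup_{g\in\operatorname{supp}\mu}|g(x)-g(x')|$$
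induces the topology of $X$. Take any $(D_k)$ as in Theorem 4.1. Nested families of disjoint small closed balls in a perfect subset of $X$ give an embedding $\iota:\Omega\to X$ which is $1$-Lipschitz for $\rho_1$.

Apply Theorem 4.1 as above, and let $\hat f$ be a continuous extension to $X$ of the resulting map on $\iota(\Omega)$. Lemma 2.2, for the metric $\rho_1(x,x')+|\hat f(x)-\hat f(x')|$, yields a continuous $f$ with $\mu(\mathcal T_I-f)\ge1/2$. □

**Corollary 5.1.** *Let $X=[0,1]^d$, $d\ge1$, and let $n\ge2$. The set $\mathcal A$ is prevalent in $C^{0,\alpha}(X,\mathbb R^n)$ for every $\alpha\in(0,1)$. If $\omega(t)=\exp(-(\log1/t)^\beta)$ near $0$, where $0<\beta<1$, then $\mathcal A$ is prevalent in $C^\omega(X,\mathbb R^n)$ if and only if $\beta\ge2/3$.*

*Proof.* Apply Theorem 5.1 with $\psi(s)=\alpha s$ and with $\psi(s)=\min\{s/2,s^\beta\}$. □

The Lipschitz modulus must be excluded from (A2). On $[-1/2,1/2]$, both indices are active at the solution of every problem close to $(x,-x)$ in the Lipschitz norm.
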